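# Convergence guarantees for non-convex and non-smooth problems by counting steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru and Wainwright analyzed gradient-type and proximal-type methods for objectives of the form smooth minus convex plus convex. They bounded the gradient norms in general, and obtained convergence of the iterates and faster rates under a Kurdyka–Łojasiewicz (KL) inequality. We give one short proof of these guarantees for both methods. In place of the usual KL argument, we count the steps whose length lies between $t/2$ and $t$. The count needs no concave change of variables, no recursion between consecutive steps and no uniform KL inequality. It also yields an endpoint rate that the original theorems exclude.

## 1 Introduction

Many non-convex estimation problems have an objective $f=g-h+\varphi$, where $g$ is smooth and $h,\varphi$ are convex. Khamaru and Wainwright [11] proved that two simple methods for this class drive the gradient norm to zero at the rate $1/\sqrt k$ (their Theorems 1 and 2). They also proved that, under a KL inequality, bounded iterates converge and the rate improves to $1/k$ or better (their Theorems 4 and 5). We regard these four statements together as their main theorem. Related proximal methods were studied in [2, 17].

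The general rate comes from summing a descent inequality. This argument is classical in difference-of-convex programming [14]; see Gratton and Toint [10] for a recent short treatment. Most of the work lies in the KL statements. The standard proof was developed by Absil et al. [1] for gradient steps and by Attouch and Bolte [3] for proximal steps, and it underlies the later treatments [4, 5, 7, 9, 11, 13]. For a proximal method with step lengths $\delta_k$ and limit point $\bar x$, it has five parts:

1. Show that $f(x^k)\to f(\bar x)$, although $f$ may be discontinuous.
2. Set aside finite termination, so that one can divide by gradient norms.
3. Use the concavity of $t^{1-\theta}$ to bound $\delta_k^2/\delta_{k-1}$ by a telescoping difference.
4. Separate $\delta_k$ from $\delta_{k-1}$ by an AM–GM inequality or a case distinction, and absorb the shifted sum.
5. Keep the iterates where the KL inequality holds, by an induction or by making the inequality uniform over all limit points.

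Our contribution is to replace parts 1–4 by one observation. After a step of length about $t$ near $\bar x$, the KL inequality leaves only $O(t^{1/\theta})$ of decrease available. Every further step of that length uses up a constant multiple of $t^2$. Hence there are at most $1+O(t^{1/\theta-2})$ such steps, and it remains to sum a geometric series. The steps being counted need not be consecutive, so part 5 reduces to one triangle inequality at the end.

The closest earlier idea known to us is a continuous-time lemma of Feireisl and Simondon [8]. It deduces that a function is integrable on a set of times from a bound, valid on that set, on the tail integral of its square. Our Lemma 2 is a discrete counterpart, and we borrow from that setting the device of summing first over the times spent near $\bar x$. Dyadic counting and first-exit arguments (see [1] for the latter) are standard tools. We have not seen the count used to replace parts 1–4.

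### Overview of results

- Theorems 1 and 2 are the general guarantees of [11], with the same constants. We prove them together by the classical descent argument and claim no new idea there. The saving is that the limiting subdifferentials and the convergence of $\varphi(x^k)$ used in [11] are not needed.
- Theorem 3 is the Frank–Wolfe guarantee of [11]. It is independent of the rest, and is included so that all three algorithms are covered.
- Theorem 4 contains Theorems 4 and 5 of [11], and its proof is our main simplification. Corollary 1 adds the endpoint rate.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the convex subdifferential. A function is $M$-smooth if its gradient is $M$-Lipschitz, and locally smooth if its gradient is locally Lipschitz. The arithmetic and geometric means of $a^0,\dots,a^k$ are $\operatorname{Avg}(a^k)$ and $\operatorname{GAvg}(a^k)$. (The printed definition of $\operatorname{Avg}$ in [11] interchanges $k$ and $k+1$. We follow the proofs of Theorems 1 and 2 there.) The length of step $k$ is $\delta_k:=\|x^{k+1}-x^k\|$.

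## 2 Problem setup

Throughout, $f=g-h+\varphi$, where $g:\mathbb R^d\to\mathbb R$ is continuously differentiable, $h:\mathbb R^d\to\mathbb R$ is convex and continuous, and $\varphi$ is proper, convex and lower semi-continuous. Thus $f$ is lower semi-continuous.

Following [11], a *gradient* $\nabla f(x)$ is any vector $\nabla g(x)-u+v$ with $u\in\partial h(x)$ and $v\in\partial\varphi(x)$. The point $x$ is *critical* if zero is such a vector. We consider two settings.

**Assumption GR:** The function $g$ is $M_g$-smooth and $\varphi\equiv0$. There is a closed convex set $\mathcal C$ whose interior contains $\{x: f(x)\le f(x^0)\}$, and $f^*:=\inf_{\mathcal C}f$ is finite.

**Assumption PR:** The function $g$ is $M_g$-smooth, and both $f(x^0)$ and $f^*:=\inf_{\mathbb R^d}f$ are finite.

## 3 Main results

### 3.1 Gradient-type method

Fix a step size $\alpha\in(0,1/M_g]$.

**Algorithm 1.** For $k\ge0$, pick any $u^k\in\partial h(x^k)$, put $\nabla f(x^k):=\nabla g(x^k)-u^k$, and set $x^{k+1}=x^k-\alpha\nabla f(x^k)$.

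**Theorem 1.** *Under Assumption GR, the iterates of Algorithm 1 satisfy the following.*

*(a) Every limit point is critical. The values $f(x^k)$ converge, and $f(x^{k+1})<f(x^k)$ unless $x^{k+1}=x^k$, in which case $x^k$ is critical.*

*(b) For every $k\ge0$,*
$$\operatorname{Avg}\big(\|\nabla f(x^k)\|^2\big)\le\frac{2(f(x^0)-f^*)}{\alpha(k+1)}.$$

The proof is in Appendix B. The exception in part (a) is left implicit in the statement in [11]. It is unavoidable, since the method may start at a fixed point.

### 3.2 Proximal-type method

**Algorithm 2.** For $k\ge0$ and $\alpha$ as above, pick any $u^k\in\partial h(x^k)$ and set
$$x^{k+1}=\arg\min_x\Big\{\varphi(x)+\frac1{2\alpha}\big\|x-x^k+\alpha(\nabla g(x^k)-u^k)\big\|^2\Big\}.$$

The optimality condition for this step is
$$x^{k+1}-x^k=-\alpha\big(\nabla g(x^k)-u^k+v^{k+1}\big),\qquad v^{k+1}\in\partial\varphi(x^{k+1}).\tag{1}$$
As in [11], the gradients along this sequence are $\nabla f(x^k):=\nabla g(x^k)-u^k+v^k$ for $k\ge1$. Algorithm 1 also satisfies (1), with $v^{k+1}=0$.

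**Theorem 2.** *Under Assumption PR, the iterates of Algorithm 2 satisfy the following.*

*(a) All conclusions of Theorem 1(a) hold.*

*(b) For every $k\ge0$, we have $\operatorname{Avg}(\delta_k^2)\le 2\alpha(f(x^0)-f^*)/(k+1)$. If $h$ is $M_h$-smooth, then also*
$$\operatorname{Avg}\big(\|\nabla f(x^{k+1})\|^2\big)\le\Big(M_g+M_h+\frac1\alpha\Big)^2\,\frac{2\alpha(f(x^0)-f^*)}{k+1}.$$

Appendix B proves this result together with Theorem 1.

### 3.3 Frank–Wolfe type method

**Assumption FW:** We have $\varphi\equiv0$, the point $x^0$ lies in a closed convex set $\mathcal C$, and $f^*:=\inf_{\mathcal C}f$ is finite. The number $C_0>0$ bounds the generalized curvature constant of [11]. This means that for all $x,s\in\mathcal C$, $u\in\partial h(x)$ and $\gamma\in[0,1]$,
$$f(x+\gamma(s-x))\le f(x)+\gamma\langle\nabla g(x)-u,\,s-x\rangle+\tfrac12C_0\gamma^2.\tag{2}$$

**Algorithm 3.** For $k\ge0$, pick $u^k\in\partial h(x^k)$ and a maximizer $s^k$ of $\langle\nabla g(x^k)-u^k,\,x^k-s\rangle$ over $s\in\mathcal C$. The maximum value $G^k\ge0$ is the Frank–Wolfe gap. Set $x^{k+1}=x^k+\gamma^k(s^k-x^k)$, where $\gamma^k=\min\{G^k/C_0,1\}$.

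**Theorem 3.** *Under Assumption FW, for every $k\ge0$,*
$$\min_{j\le k}G^j\le\operatorname{Avg}(G^k)\le\frac{\max\{2(f(x^0)-f^*),\,C_0\}}{\sqrt{k+1}}.$$

The proof is in Appendix C. It avoids the case analysis of [11, 12] by comparison with a constant step size, of the kind used by Reddi et al. [15].

## 4 Faster rates under the KL inequality

### 4.1 The inequality

We say that $f$ has *KL exponent* $\theta\in[0,1)$ at $\bar x\in\operatorname{dom}f$ if there is a constant $C>0$ such that
$$(f(x)-f(\bar x))^\theta\le C\|\nabla f(x)\|\tag{3}$$
for all $x$ near $\bar x$ with $f(x)>f(\bar x)$, and all gradients at $x$.

**Assumption KL:** The function $f$ has a KL exponent at each point of its domain.

The assumption of the same name in [11] implies this one, since it also constrains points with $f(x)<f(\bar x)$. For sub-analytic examples, see [6, 11].

### 4.2 Convergence guarantees

Let $z^k$ be the point at which step $k$ provides a gradient. Thus $z^k:=x^k$ for Algorithm 1 and $z^k:=x^{k+1}$ for Algorithm 2.

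**Theorem 4.** *Consider Algorithm 1 under Assumption GR, or Algorithm 2 under Assumption PR with $h$ locally smooth. Suppose that Assumption KL holds and that the iterates are bounded.*

*(a) The iterates converge to a critical point $\bar x$, and $\operatorname{Avg}(\|\nabla f(z^k)\|)\le c_1/k$ for all $k\ge1$.*

*(b) If $f$ has a KL exponent $\theta\in\big[\frac12,\frac r{2r-1}\big)$ at $\bar x$ for some $r>1$, then $\operatorname{GAvg}(\|\nabla f(z^k)\|)\le c_2/k^r$ for all $k\ge1$.*

*The constants $c_1,c_2$ do not depend on $k$.*

The proof is in Appendix D.1. The same count gives the following addition, proved in Appendix D.3.

**Corollary 1.** *Theorem 4(b) also holds when $\theta=\frac r{2r-1}$.*

**Comments:** Boundedness is used only to produce one limit point, and inequality (3) is used only at that point. No smoothness of $h$ is required for Algorithm 1. Both rates in Theorem 4 follow from the convergence of a series, so shifting the first index of the means affects only the constants.

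## 5 Discussion

A gradient step controls the gradient at its starting point, whereas a proximal step controls the gradient at its endpoint. The concavity argument is short in the first case. In the second, the mismatch of indices produces the ratio $\delta_k^2/\delta_{k-1}$, and the two cases are treated separately in [5, 9, 11].

The count uses only the decrease that remains *after* a step, and the KL inequality at either end of the step bounds this quantity. The whole cost of the mismatch is the term $1$ in inequality (7) below.

## A Technical background

Besides the optimality condition (1), we use three textbook facts. For the last two, see [16, Theorems 23.4, 24.7 and 24.4].

- **(F1)** If $g$ is $M$-smooth, then $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac M2\|y-x\|^2$.
- **(F2)** A finite convex function on $\mathbb R^d$ has subgradients everywhere, and they are bounded on bounded sets.
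- **(F3)** The subdifferential of a proper, convex, lower semi-continuous function has a closed graph.

## B Proof of Theorems 1 and 2

Both theorems rest on the usual descent inequality, which we verify in Appendix B.1.

**Lemma 1.** *Algorithms 1 and 2 satisfy $f(x^k)-f(x^{k+1})\ge\delta_k^2/(2\alpha)$.*

**Convergence of function values:** By Lemma 1, the value decreases strictly unless $\delta_k=0$, and in that case (1) shows that $x^k$ is critical. Under Assumption GR, the iterates therefore stay in the initial level set, and hence in $\mathcal C$. So in both settings $f(x^k)$ decreases to a limit $\bar f\ge f^*$. Summing Lemma 1 gives
$$\sum_{j\ge k}\delta_j^2\le2\alpha\big(f(x^k)-\bar f\big)\qquad\text{for all }k\ge0.\tag{4}$$
In particular, $\delta_k\to0$.

**Criticality of limit points:** Let $x^k\to\bar x$ along a subsequence. By (F2), we may assume that $u^k\to\bar u$ along it. Then $x^{k+1}\to\bar x$, and (1) gives $v^{k+1}\to\bar u-\nabla g(\bar x)$. By (F3), $\bar u\in\partial h(\bar x)$ and $\bar u-\nabla g(\bar x)\in\partial\varphi(\bar x)$. Hence $\bar x$ is critical.

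**Establishing the bounds:** For Algorithm 1, we have $\|\nabla f(x^k)\|=\delta_k/\alpha$. For Algorithm 2, equation (1) gives
$$\nabla f(x^{k+1})=\big(\nabla g(x^{k+1})-\nabla g(x^k)\big)-(u^{k+1}-u^k)-(x^{k+1}-x^k)/\alpha .$$
Consequently,
$$\|\nabla f(z^k)\|\le L\delta_k.\tag{5}$$
Here $L=1/\alpha$ for Algorithm 1. For Algorithm 2, we may take $L=M_g+M_h+1/\alpha$ whenever $\nabla h$ is $M_h$-Lipschitz on a set containing $x^k$ and $x^{k+1}$. Part (b) of each theorem now follows from (5) and the case $k=0$ of (4). ∎

### B.1 Proof of Lemma 1

Put $s=x^{k+1}-x^k$. Apply (F1) with $M_g\le1/\alpha$, the subgradient inequality for $h$ at $x^k$, and the subgradient inequality for $\varphi$ at $x^{k+1}$. Adding the three and using (1), we obtain
$$f(x^{k+1})-f(x^k)\le\langle\nabla g(x^k)-u^k+v^{k+1},\,s\rangle+\frac{\|s\|^2}{2\alpha}=-\frac{\|s\|^2}{2\alpha}.\qquad∎$$

## C Proof of Theorem 3

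The step size $\gamma^j$ maximizes $\gamma G^j-C_0\gamma^2/2$ over $[0,1]$. Hence (2) gives
$$f(x^j)-f(x^{j+1})\ge\gamma G^j-C_0\gamma^2/2\qquad\text{for every }\gamma\in[0,1].$$
Take $\gamma=1/\sqrt{k+1}$ and sum over $j=0,\dots,k$. This yields
$$\sqrt{k+1}\,\operatorname{Avg}(G^k)\le f(x^0)-f^*+C_0/2\le\max\{2(f(x^0)-f^*),\,C_0\}.\qquad∎$$

## D Proofs of the faster rates

We use the following fact about an arbitrary non-negative sequence $\{\delta_k\}$. It is proved in Appendix D.2.

**Lemma 2.** *Let $A,q,\rho>0$, and let $I$ be a set of indices such that*
$$\delta_k\le\rho\quad\text{and}\quad\sum_{j>k}\delta_j^2\le A\delta_k^{\,q}\qquad\text{for all }k\in I.\tag{6}$$
*Then for every $t>0$,*
$$N(t):=\#\{k\in I:\ t/2<\delta_k\le t\}\le1+4At^{q-2}.\tag{7}$$
*Moreover, $\sum_{k\in I}\delta_k^{\,p}<\infty$ for every $p>\max\{0,2-q\}$.*

### D.1 Proof of Theorem 4

Let $\bar x$ be a limit point. It is critical by Appendix B, and $f(\bar x)\le\bar f$ by lower semi-continuity. Let $\theta$ be any KL exponent at $\bar x$. We may assume that $\theta>0$: we use (3) only where $f\le f(x^0)$, and there the exponent can be increased by changing $C$.

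**Steps near the limit point:** Choose $\rho>0$ so that, on the ball of radius $2\rho$ about $\bar x$, inequality (3) holds and, for Algorithm 2, $\nabla h$ is Lipschitz. Define
$$I:=\{k:\ \|x^k-\bar x\|<\rho\ \text{ and }\ \delta_k\le\rho\}.$$
For $k\in I$, both $x^k$ and $x^{k+1}$ lie in that ball. Since $f(x^{k+1})\le f(z^k)$, inequalities (4), (3) and (5) give
$$\frac1{2\alpha}\sum_{j>k}\delta_j^2\;\le\;f(x^{k+1})-\bar f\;\le\;f(z^k)-f(\bar x)\;\le\;(CL\delta_k)^{1/\theta}.$$
This is (6) with $q=1/\theta$. By Lemma 2,
$$\sum_{k\in I}\delta_k^{\,p}<\infty\qquad\text{for every }p>\max\{0,\,2-1/\theta\}.\tag{8}$$
The value $p=1$ is allowed because $\theta<1$.

**Convergence of the iterates:** Since $\bar x$ is a limit point and $\delta_k\to0$, we can use (8) to choose $K$ such that $\delta_k\le\rho$ for all $k\ge K$ and
$$\|x^K-\bar x\|+\sum_{k\in I,\ k\ge K}\delta_k<\rho.$$
If $n\ge K$ were the first index outside $I$, the triangle inequality would give $\|x^n-\bar x\|<\rho$, and so $n\in I$. Hence $I$ contains every $k\ge K$. It follows that $\sum_k\delta_k<\infty$, and so $x^k\to\bar x$.

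**Establishing the rates:** By (5), the sum $S_p:=\sum_{k\ge0}\|\nabla f(z^k)\|^p$ is now finite for every $p$ in (8). Part (a) holds with $c_1=S_1$. In part (b), the hypothesis gives $1/r>2-1/\theta$, so $S_{1/r}<\infty$. Since a geometric mean is at most the arithmetic mean,
$$\operatorname{GAvg}\big(\|\nabla f(z^k)\|\big)\le\Big(\operatorname{Avg}\big(\|\nabla f(z^k)\|^{1/r}\big)\Big)^r\le\frac{(S_{1/r})^r}{k^r}.\qquad∎$$

### D.2 Proof of Lemma 2

Suppose that $N(t)\ne0$, and let $k$ be the first index counted by $N(t)$. Each of the others contributes at least $t^2/4$ to the sum $\sum_{j>k}\delta_j^2$, which is at most $At^q$ by (6). This proves (7).

For the second claim, group the non-zero terms according to the scales $t_m=2^{-m}\rho$:
$$\sum_{k\in I}\delta_k^{\,p}\le\sum_{m\ge0}t_m^{\,p}N(t_m)\le\sum_{m\ge0}\big(t_m^{\,p}+4A\,t_m^{\,p+q-2}\big).$$
Both exponents are positive, so both geometric series converge. ∎

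### D.3 Proof of Corollary 1

Here $q-2=-1/r$. Since $N(t)=0$ for $t>2\rho$, inequality (7) gives $N(t)=O(t^{-1/r})$ uniformly in $t>0$. Sum this bound over the scales $2t,4t,\dots$ and apply (5). As $I$ omits only finitely many indices, there is a constant $B$ such that
$$\#\{k:\ \|\nabla f(z^k)\|>t\}\le Bt^{-1/r}\qquad\text{for all }t>0.$$
The $n$-th largest of the first $k+1$ gradient norms is therefore at most $(B/n)^r$. Using $(k+1)!\ge((k+1)/e)^{k+1}$, we conclude that
$$\operatorname{GAvg}\big(\|\nabla f(z^k)\|\big)\le B^r\big((k+1)!\big)^{-r/(k+1)}\le\Big(\frac{eB}{k+1}\Big)^r.\qquad∎$$
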